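# The Logarithmic Cost of Path Kernel Interpolation Formulas Beyond Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Path kernel formulas explain a prediction as a kernel-weighted sum of training residuals along the optimization path. For stochastic gradient descent (SGD) with learning rate $\eta$, Guo, He and Morel obtained such a formula with remainder $O(\eta^2)$. We determine how far this remainder can be lowered by adding further kernels, which may be random, non-smooth and dependent on the whole past. We measure an added kernel by its weight $\Lambda$, normalized so that their curvature kernel has weight $O(1)$. A remainder $O(\eta^p)$ at every iteration, with $p>2$, forces
$$\Lambda\ \ge\ \gamma\,\min\{p/2-1,\,1\}\,\log(1/\eta)-O(1),$$
where $\gamma$ is an explicit norm of the third moment of the mini-batch noise. When the noise covariance is nonsingular, we construct kernels that attain this bound up to an additive constant. The best order therefore rises linearly from two to four as the weight grows, and becomes unbounded at weight $\gamma\log(1/\eta)$. With momentum and nonsingular noise, every order is attained with bounded weight.

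## 1 Introduction

Kernel representations are a standard way to relate a trained network to its training data. The neural tangent kernel [12] does this at infinite width. At finite width, Domingos [6] observed that gradient flow on an empirical loss $L$ gives
$$f(x,\Theta_T)=f(x,\Theta_0)-\frac1N\sum_{n=1}^N\int_0^T K_t(x,x_n)\,\frac{\partial\ell}{\partial f}\big(f(x_n,\Theta_t),y_n^*\big)\,dt,$$
where $K_t(x,x')=\nabla f(x,\Theta_t)\cdot\nabla f(x',\Theta_t)$ and gradients are taken in the parameter.

Guo, He and Morel extended this identity to the mean prediction of SGD, first with remainder $O(\eta)$ [9] and then with remainder $O(\eta^2)$ [10]. The second formula contains a kernel weighted by the loss Hessian, together with a term involving the covariance of the mini-batch noise. It has a counterpart for SGD with momentum (SGDM). These formulas use full-batch residuals along a continuous path. They differ in this respect from the exact kernel of Bell et al. [2], which replays the individual updates of one run.

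The path in [10] is the second-order stochastic modified equation of [7, 11, 14]. Later work improved the dependence of its error on the loss while keeping order two [15]. It is folklore that the third moment of the noise obstructs a third-order step-by-step match by a diffusion with regular coefficients, and Lévy noise has been suggested as a way to obtain closer approximations [8].

That obstruction does not decide whether the interpolation formula can be improved. The formula concerns only the law of each iterate, from a fixed initialization. Its kernels may also have memory, as they already do for SGDM. A kernel that depends on past fluctuations can create skewness over many steps, although each step is almost Gaussian. We show that such kernels reach every order, and we find how large they must be.

Our contributions are the following.

- We prove a lower bound on the weight of any added kernel. It needs no regularity of the kernel and no rank condition on the noise, so it covers over-parameterized models.
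- For nonsingular noise, we match the bound up to $O(1)$ at every order. The path keeps its Brownian noise, and the formula keeps its sampling-induced term.
- For SGDM with nonsingular noise, we attain every order with bounded weight.

Our constructions use two existing ideas. Adjusting moments by polynomial perturbations of a Gaussian vector goes back to Cornish and Fisher [4], and Davie [5] used gradient perturbations of this kind for SDEs. Enforcing prescribed moments through a drift is the principle of moment guided diffusion [13]. In dimension one, $\gamma$ equals Rio's asymptotic constant for the quadratic Wasserstein distance in the non-lattice central limit theorem [16]; see [3] for multivariate bounds. To our knowledge, the trade-off between order and weight, its transition at order four and the contrast with momentum are new.

Section 2 defines corrected formulas and their weight. Section 3 proves the bounds, Section 4 discusses their consequences, and Section 5 concludes. The appendix contains the auxiliary estimates.

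## 2 Preliminaries

### 2.1 Learning models and sampling noise

Let $f(x,\Theta)$ be a scalar model with $\Theta\in\mathbb R^d$, and let $L=\frac1N\sum_n\ell(f(x_n,\cdot),y_n^*)$. Write $L_{\mathcal B}$ for the average loss on a uniformly random subset $\mathcal B$ of size $B$. From a deterministic $\Theta_0$ and with independent batches, SGD is
$$\Theta_{k+1}=\Theta_k-\eta\nabla L_{\mathcal B_k}(\Theta_k),\qquad 0\le k<K:=\lfloor T/\eta\rfloor .$$
Set
$$\xi_{\mathcal B}=\nabla L-\nabla L_{\mathcal B},\qquad \Sigma=\mathbb E\,\xi_{\mathcal B}\xi_{\mathcal B}^\top,\qquad \sigma=\Sigma^{1/2},\qquad b_\eta=-\nabla L-\tfrac\eta2\nabla^2L\,\nabla L .$$

**Assumption 2.1.** The loss $L$ is $C^3$. The field $\nabla^2L\,\nabla L$ and all the fields $\nabla L_{\mathcal B}$ are Lipschitz.

This assumption is in force throughout, and it follows from the hypotheses of [10, Lemma 3.1]. It implies that $\sigma$ is Lipschitz. To see this, apply the inequality $\|(A^\top A)^{1/2}-(A'^\top A')^{1/2}\|_F\le\sqrt2\|A-A'\|_F$ of [1] to the matrix with rows $\xi_{\mathcal B}^\top$.

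We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and take $\eta$ sufficiently small. Constants may depend on the model, on $T$, on polynomial degrees, on moment exponents and on bounds named in hypotheses. They never depend on $\eta$, on $k$ or on the added kernel.

### 2.2 Corrected interpolation formulas

In [10], the kernel terms are obtained by pairing the test gradient with the drift of the path. Adding a kernel therefore means adding a drift.

**Definition 2.1 (Correction and weight).** Consider any filtered probability space with a Brownian motion $W$. The initial $\sigma$-field $\mathcal F_0$ may carry extra randomness. A *correction* is a progressively measurable process $u$ such that $\int_0^{K\eta}\|u_t\|_q\,dt$ is finite for every $q<\infty$. Its *path* and its *weight* are
$$dZ_t=\big(b_\eta(Z_t)+\eta u_t\big)\,dt+\sqrt\eta\,\sigma(Z_t)\,dW_t,\quad Z_0=\Theta_0,\qquad\qquad \Lambda=\int_0^{K\eta}\|u_t\|_2\,dt .$$

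Let $\mathcal G^\infty$ be the class of smooth functions whose derivatives all have polynomial growth, and define
$$\mathcal E_k(g)=\mathbb E g(\Theta_k)-\mathbb E g(Z_{k\eta}).$$
Evaluate $K_t$ along $Z$, and put
$$K_t^{\rm cur}(x,x')=\nabla f(x,Z_t)^\top\nabla^2L(Z_t)\nabla f(x',Z_t),\qquad \ell_n'(t)=\tfrac{\partial\ell}{\partial f}\big(f(x_n,Z_t),y_n^*\big).$$
For $f(x,\cdot)\in\mathcal G^\infty$, Itô's formula gives
$$\begin{aligned}
\mathbb E f(x,\Theta_k)={}&f(x,\Theta_0)-\frac1N\sum_{n}\mathbb E\int_0^{k\eta}\Big(K_t+\frac\eta2K_t^{\rm cur}\Big)(x,x_n)\,\ell'_n(t)\,dt\\
&+\frac\eta2\,\mathbb E\int_0^{k\eta}\operatorname{Tr}\big(\nabla^2f(x,Z_t)\Sigma(Z_t)\big)\,dt\\
&+\underbrace{\eta\,\mathbb E\int_0^{k\eta}\nabla f(x,Z_t)\cdot u_t\,dt}_{\text{added kernel term}}+\ \mathcal E_k\big(f(x,\cdot)\big).
\end{aligned}\tag{1}$$
For $u=0$ this is the formula of [10, Theorem 3.2].

Any term of the form
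$$-\frac\eta N\sum_n\nabla f(x,Z_t)^\top Q_t\,\nabla f(x_n,Z_s)\,\ell_n'(s),\qquad s\le t,\tag{2}$$
is an added kernel term with $u_t=-Q_t\nabla L(Z_s)$. Sample-dependent matrices and integrals over $s$ are covered as well. On this scale the curvature kernel has weight $O(1)$, and a conventional third-order term has weight $O(\eta)$.

Conversely, if $\nabla L(\Theta_0)\ne0$, every correction has the form (2) with $Q_t$ symmetric. Fix $0<c<|\nabla L(\Theta_0)|$, and let $s$ be $t$ stopped at the first time that $|\nabla L(Z)|=c$. A multiple of a reflection, of norm at most $|u_t|/c$, sends $\nabla L(Z_s)$ to $-u_t$.

**Definition 2.2 (Order).** A family of corrections indexed by $\eta$ has *order* $p$ if $\max_{k\le K}|\mathcal E_k(g)|=O(\eta^p)$ for every $g\in\mathcal G^\infty$.

As in [10, 14], one path must serve all iterations. Those papers use test functions with $p+1$ derivatives. Our lower bound uses only polynomials, so it holds under either convention. Our upper bounds use $\lceil 2p\rceil+1$ derivatives, in line with [11].

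### 2.3 The skewness constant

Put $\Sigma_0=\Sigma(\Theta_0)$ and $S=\mathbb E\,\xi_{\mathcal B}(\Theta_0)^{\otimes3}$. Work in an orthonormal eigenbasis of $\Sigma_0$, with eigenvalues $s_i$. Define
$$c_{ijl}=\frac{S_{ijl}}{6(s_is_j+s_js_l+s_ls_i)},\qquad \gamma=\Big(\sum_{i,j,l}c_{ijl}S_{ijl}\Big)^{1/2}.$$
If $s_is_js_l=0$, then $S_{ijl}=0$ and we set $c_{ijl}=0$. Thus $\gamma>0$ exactly when $S\neq0$. In dimension one, $\gamma=|S|/(\sqrt{18}\,\Sigma_0)$.

Let $G\sim\mathcal N(0,\Sigma_0)$. For a polynomial $h$, set
$$\mathfrak s(h)=\tfrac16\,\mathbb E\langle S,\nabla^3h(G)\rangle,\qquad P_*(y)=\sum_{i,j,l}c_{ijl}(y_iy_j-3s_i\delta_{ij})y_l .$$
We have $\partial_lP_*=3\sum_{i,j}c_{ijl}(y_iy_j-s_i\delta_{ij})$. Two Gaussian integrations by parts and symmetrization in $i,j,l$ give
$$\mathbb E\big[\nabla P_*(G)\cdot\nabla h(G)\big]=\mathfrak s(h),\qquad \|\nabla P_*(G)\|_2^2=\mathfrak s(P_*)=\gamma^2 .\tag{3}$$

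### 2.4 Rescaled fluctuations

Let $\theta_k$ be the full-batch iterates started at $\Theta_0$. They satisfy $|\theta_k-\Theta_0|\le C\eta k$. Put
$$X_k=\frac{Z_{k\eta}-\theta_k}{\eta},\qquad Y_k=\frac{\Theta_k-\theta_k}{\eta},\qquad D_k(\varphi)=\mathbb E\varphi(Y_k)-\mathbb E\varphi(X_k).$$
*Step* $k$ is the interval $[k\eta,(k+1)\eta]$. Let $X^0_{k+1}$ be the value reached from $X_k$, with the same $W$, when $u$ is switched off during step $k$. Write $\Delta_k=X_{k+1}-X^0_{k+1}$.

We also set
$$A_k=I-\eta\nabla^2L(\theta_k),\qquad \sigma_k=\sigma(\theta_k),\qquad \zeta_k=\frac{W_{(k+1)\eta}-W_{k\eta}}{\sqrt\eta}.$$
The linearized dynamics are
$$G_{k+1}=A_kG_k+\sigma_k\zeta_k .\tag{4}$$
Let $V_k$ be the covariance of $G_k$ when $G_0=0$. We may also start (4) at a step $j$, from any $\mathcal F_{j\eta}$-measurable $G_j\sim\mathcal N(0,V_j)$.

The operator $\mathsf T_k\varphi(y)=\mathbb E\varphi(A_ky+\sigma_k\zeta_k)$ does not increase polynomial degree. Finally, $h_k(y)$ denotes $h(y/\sqrt k)$.

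## 3 Main Results

This section proves three statements.

- Accuracy beyond second order forces a logarithmic weight (Theorem 3.1).
- That weight is sufficient when $\Sigma_0$ is positive definite (Theorem 3.2).
- Under the same condition, bounded weight is sufficient for SGDM (Theorem 3.3).

### 3.1 A lower bound for every added kernel

We first isolate the skewness that the diffusion misses in one step.

**Lemma 3.1.** Let $h$ be a polynomial of degree at most $m$, and let $1\le k<K$. Suppose $\|X_k\|_q\le a\sqrt k$ for $q=\max\{4,2m-2\}$. Then
$$\mathbb Eh_k(Y_{k+1})-\mathbb Eh_k(X^0_{k+1})=D_k(\mathsf T_kh_k)+k^{-3/2}\mathfrak s(h)+O\big(\eta k^{-1/2}+k^{-2}\big).$$
The term $k^{-2}$ is absent if $m\le3$.

*Proof.* By Lemma A.1, $X^0_{k+1}=U+\sigma_k\zeta_k+J_k+R_k$ with $U=A_kX_k$. All four terms are $O(\sqrt k)$ in $L^q$. Moreover, $\|R_k\|_2\le C\eta$ and $\|J_k\|_4\le C\eta\sqrt k$.

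By Cauchy–Schwarz, removing $R_k$ changes $\mathbb Eh_k$ by $O(\eta k^{-1/2})$. Since $J_k$ is conditionally centered, removing it next changes $\mathbb Eh_k$ by
$$\int_0^1\mathbb E\Big[J_k\cdot\big(\nabla h_k(U+\sigma_k\zeta_k+\tau J_k)-\nabla h_k(U)\big)\Big]d\tau=O\big(\|J_k\|_4/k\big)=O(\eta k^{-1/2}).$$
Hence $\mathbb Eh_k(X^0_{k+1})=\mathbb E\,\mathsf T_kh_k(X_k)+O(\eta k^{-1/2})$.

The same argument replaces $Y_{k+1}$ by $A_kY_k+\xi_k$, where $\xi_k=\xi_{\mathcal B_k}(\theta_k)$. The vectors $\xi_k$ and $\sigma_k\zeta_k$ have the same first two moments. Taylor's formula therefore gives
$$\mathbb Eh_k(A_kY_k+\xi_k)=\mathbb E\,\mathsf T_kh_k(Y_k)+\tfrac16k^{-3/2}\big\langle \mathbb E\xi_k^{\otimes3},\,\mathbb E\nabla^3h(A_kY_k/\sqrt k)\big\rangle+O(k^{-2}).$$
Here $\mathbb E\xi_k^{\otimes 3}=S+O(\eta k)$. By Lemma A.2(c,d),
$$\mathbb E\nabla^3h(A_kY_k/\sqrt k)=\mathbb E\nabla^3h(G)+O(k^{-1/2}+\eta k).$$
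If $m\le3$, Taylor's formula is exact and $\nabla^3h$ is constant. ∎

**Theorem 3.1 (Lower bound for SGD).** Suppose that a correction satisfies $|\mathcal E_k(g)|\le\varepsilon$ for all $k\le K$ and all monomials $g$ of degree at most four. Then
$$\Lambda\ \ge\ \frac\gamma2\,\log\frac{\eta^2}{\varepsilon+\eta^4}-C .$$
In particular, every family of order $p>2$ has $\Lambda\ge\gamma\min\{p/2-1,1\}\log(1/\eta)-O(1)$.

*Proof.* Write $\varepsilon+\eta^4=\eta^4\nu^2$ with $\nu\ge1$. We must show that $\Lambda\ge\gamma\log(K/\nu)-C$. We may assume $\gamma>0$ and $\nu\le1/\eta$. Since the $\theta_k$ are bounded, every monomial $\varphi$ of degree $r\le4$ satisfies
$$|D_k(\varphi)|\le C\nu^2\eta^{4-r}.\tag{5}$$

Let $w_k$ be the weight spent during step $k$, and let $\Lambda_k=\sum_{i<k}w_i$. Let $j$ be the largest $k\in\{0,\dots,K\}$ with $\Lambda_k\ge k^{1/4}$. Put
$$k_0=\max\{\lceil\nu\rceil,\,j+1\},\qquad \delta_k=(k_0/k)^{1/16}.$$

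*Step 1: accuracy forces the path to be almost Gaussian.* Let $k_0\le k\le K$. By (5) and Lemma A.2(c), $\|X_i\|_4\le C\sqrt k$ for all $i\le k$. Lemmas A.1 and A.2(b), with $G_0=0$, give
$$\|X_k-G_k\|_2\le C(1+\Lambda_k)\le Ck^{1/4}.$$

To pass to $L^4$, we use the inequality
$$|y+e|^4-|y|^4-4|y|^2\,y\cdot e\ \ge\ 6(y\cdot e)^2+4(y\cdot e)|e|^2+|e|^4\ \ge\ \tfrac13|e|^4 .$$
By (5) and Lemma A.2(c), $\mathbb E|X_k|^4-\mathbb E|G_k|^4\le C(\nu^2+k^{3/2})$. Taking $y=G_k$ and $e=X_k-G_k$ yields $\|X_k-G_k\|_4^4\le C(\nu^2+k^{7/4})$. Thus
$$\|X_k-G_k\|_4\le C\sqrt k\,\delta_k .\tag{6}$$

*Step 2: the skewness that the correction must supply.* Let $h=P_*/\gamma$, let $\psi$ be its cubic part, and put $H_k=k^{3/2}h_k$. The difference $H_k-\psi$ is a linear form with coefficients $O(k)$. The difference $\mathsf T_kH_k-\psi$ is such a linear form plus a cubic form with coefficients $O(\eta)$.

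By (5), the discrepancy is $O(\eta)$ on linear monomials and $O(\nu)$ on cubic monomials. For $k_0\le k<K$ it follows that
$$D_{k+1}(H_k)=D_{k+1}(\psi)+O(\eta k),\qquad D_k(\mathsf T_kH_k)=D_k(\psi)+O(\eta k).$$
Since $\mathfrak s(h)=\gamma$, Lemma 3.1 gives
$$\mathbb EH_k(X_{k+1})-\mathbb EH_k(X^0_{k+1})=\gamma+D_k(\psi)-D_{k+1}(\psi)+O(\eta k).\tag{7}$$

*Step 3: the skewness that it can supply.* Put $U_\tau=(1-\tau)X^0_{k+1}+\tau X_{k+1}$ for $\tau\in[0,1]$. Both $X^0_{k+1}-X_k$ and $G_{k+1}-G_k$ are bounded in $L^4$. Using (6) at $k$ and $k+1$, we get $\|U_\tau-G_k\|_4\le C\sqrt k\,\delta_k$.

By (3) and Lemma A.2(d), $\|\nabla h(G_k/\sqrt k)\|_2\le1+C\eta k$. The map $\nabla h$ is quadratic, and $\|\Delta_k\|_2\le(1+C\eta)w_k$. Hence the left side of (7) is at most
$$\|\Delta_k\|_2\,\sup_\tau\|\nabla H_k(U_\tau)\|_2\le w_k\,a_k,\qquad a_k:=k\,(1+C\eta k+C\delta_k).$$

*Step 4: summation.* The sequence $a_k$ is increasing and $|D_k(\psi)|\le C\nu$. Summation by parts gives
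$$\Big|\sum_{k_0\le k<K}\frac{D_k(\psi)-D_{k+1}(\psi)}{a_k}\Big|\le\frac{C\nu}{k_0}\le C .$$
Also $1/a_k\ge1/k-C\eta-C\delta_k/k$, and $\sum_{k\ge k_0}\delta_k/k\le17$. Dividing (7) by $a_k$ and summing, we obtain
$$\sum_{k_0\le k<K}w_k\ge\gamma\log(K/k_0)-C .$$
This inequality is trivial if $k_0\ge K$.

The steps before $j$ contribute $\Lambda_j\ge j^{1/4}\ge\gamma\log(j+1)-C$. Since $k_0\le2\nu(j+1)$, adding the two contributions proves the theorem. ∎

The proof uses the size of the correction only through the bound on $\|\Delta_k\|_2$. The theorem therefore remains true if $\sigma(Z_t)$ also receives an adapted perturbation of size $O(\eta)$ in $L^2$. Such a perturbation replaces $w_k$ by $w_k+O(\eta)$ and changes only the constant $C$.

### 3.2 Kernels that attain the bound

Assume now that $\Sigma_0$ is positive definite. Let $\mathcal P_m$ be the space of polynomials of degree at most $m$, modulo constants. Give it the Hilbert norm $|h|_*=\|\nabla h(G)\|_2$ and identify it with its dual. By (3), $|\mathfrak s|_*=\gamma$ for $m\ge3$.

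The next lemma changes finitely many moments by prescribed amounts in one step.

**Lemma 3.2.** Fix $m\ge2$ and $a>0$. There is $\delta>0$ with the following property. Let $1\le k<K$, let $\mathfrak d$ be a linear functional on $\mathcal P_m$, and suppose that
$$\|X_k\|_{4m}\le a\sqrt k,\qquad e_k:=\|X_k-G_k\|_2/\sqrt k\le\delta,\qquad \rho:=|\mathfrak d|_*\le\delta\sqrt k .$$
Then there is a deterministic $P\in\mathcal P_m$ such that the choice $u=v_k/\eta$ on step $k$, with $v_k=\nabla P(G_k/\sqrt k)$, gives
$$\sqrt k\,\big(\mathbb Eh_k(X_{k+1})-\mathbb Eh_k(X^0_{k+1})\big)=\mathfrak d(h)\qquad\text{for all }h\in\mathcal P_m .\tag{8}$$
Moreover, $\|v_k\|_q\le C_q\rho$ for every $q$, and
$$\|v_k\|_2\le\rho\,\big(1+C(e_k+\eta k+1/k+\rho/\sqrt k)\big).$$

*Proof.* The left side of (8) equals
$$F(P)(h)=\int_0^1\mathbb E\Big[\Delta_k\cdot\nabla h\big((X^0_{k+1}+\tau\Delta_k)/\sqrt k\big)\Big]d\tau .$$
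The map $F$ is continuous, by stability of Lipschitz SDEs. We compare it with the linear map
$$\mathsf L(P)(h)=\mathbb E\big[\nabla P(G_k/\sqrt k)\cdot\nabla\tilde h(G_k/\sqrt k)\big],\qquad \tilde h(y)=\mathbb Eh(y+\sigma_k\zeta_k/\sqrt k).$$

The map $h\mapsto\tilde h-h$ lowers the degree and has norm $O(1/k)$. Hence $h\mapsto\tilde h$ has a uniformly bounded inverse. Together with Lemma A.2(d), this gives $\|\mathsf L^{-1}\|\le C$ and $\mathsf L=I+O(1/k+\eta k)$.

Let $|P|_*\le\sqrt k$. By Lemma A.1, $\|\Delta_k-v_k\|_q\le C\eta|P|_*$. The argument of $\nabla h$ in $F$ is bounded in $L^{4m}$. Its $L^2$ distance from $(G_k+\sigma_k\zeta_k)/\sqrt k$ is at most $C(e_k+\eta+|P|_*/\sqrt k)$. Hölder's inequality gives
$$|F(P)-\mathsf LP|_*\le C|P|_*\big(e_k+\eta+|P|_*/\sqrt k\big).$$

For small $\delta$, the map $P\mapsto\mathsf L^{-1}(\mathfrak d-F(P)+\mathsf LP)$ therefore preserves the closed ball of radius $2\|\mathsf L^{-1}\|\rho$. Brouwer's theorem gives a solution of $F(P)=\mathfrak d$ in that ball. The bounds on $v_k$ follow from
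$$P=\mathfrak d-(F(P)-\mathsf LP)-(\mathsf L-I)P,\qquad \|v_k\|_2\le(1+C\eta k)|P|_* .\qquad∎$$

**Theorem 3.2 (Optimal kernels for SGD).** Suppose that $\Sigma_0$ is positive definite. For every $p>2$ there is a family of corrections of order $p$ with
$$\Lambda\le\gamma\min\{p/2-1,\,1\}\log(1/\eta)+C_p .$$

*Proof.* Let $m=\lceil2p\rceil$.

*Step 1: keeping the moments matched.* Given $a_0$, we find $\delta_0>0$ and $j_0$ with the following property. Suppose that at some step $j\ge j_0$,
$$D_j=0\text{ on }\mathcal P_m,\qquad \|X_j\|_{4m}\le a_0\sqrt j,\qquad\|X_j-G_j\|_2\le\delta_0\sqrt j .\tag{9}$$
Then the path can be continued with $D_k=0$ on $\mathcal P_m$ for all $j\le k\le K$, using weight at most $\gamma\log(K/j)+C$.

We argue by induction. Assume that the moments match at step $k$ and that $\|v_i\|_{4m}\le i^{-3/4}$ for $j\le i<k$. Lemma A.2(a,b) gives
$$\|X_k\|_{4m}\le a\sqrt k,\qquad e_k\le C\big(\delta_0\sqrt{j/k}+k^{-1/4}\big),$$
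where $a$ and $C$ do not depend on $j$ or $\delta_0$.

Take $\mathfrak d(h)=\sqrt k\,(\mathbb Eh_k(Y_{k+1})-\mathbb Eh_k(X^0_{k+1}))$. Since $D_k(\mathsf T_kh_k)=0$, Lemma 3.1 gives
$$\rho\le\gamma/k+C(k^{-3/2}+\eta)\le C/k .$$
For small $\delta_0$ and large $j_0$, Lemma 3.2 applies. It matches the moments at step $k+1$, with $\|v_k\|_{4m}\le C/k\le k^{-3/4}$. This closes the induction. It also gives
$$\|v_k\|_2\le\gamma/k+C\big(\eta+\sqrt j\,k^{-3/2}+k^{-5/4}\big),$$
and summing proves the bound on the weight.

In both applications below, $\|X_j\|_q\le C_q\sqrt j$ for every $q$. Since $\|v_k\|_q\le C_q/k$, Lemma A.2(a) then gives $\|\eta X_k\|_q\le C_q\sqrt\eta$. The same bound holds for $\eta Y_k$. Expanding $g\in\mathcal G^\infty$ to degree $m$ around $\theta_k$, we obtain
$$\mathcal E_k(g)=O(\eta^{(m+1)/2})=O(\eta^p),\qquad j\le k\le K .\tag{10}$$

*Step 2: the case $p\ge4$.* Choose $a_0$ so that $\|Y_k\|_{4m}\le a_0\sqrt k$ for all $k$. For fixed $j$ and $\eta\to0$, the vector $Y_j$ tends uniformly to $\sum_{i<j}\xi_{\mathcal B_i}(\Theta_0)$, and $V_j\to j\Sigma_0$.

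The central limit theorem holds in the quadratic Wasserstein distance. So for a large fixed $j\ge j_0$ and all small $\eta$, we can couple $(Y_1,\dots,Y_j)$ with $G_j\sim\mathcal N(0,V_j)$ in such a way that $\|Y_j-G_j\|_2\le\delta_0\sqrt j$.

Place a copy of these variables in $\mathcal F_0$. By Lemma A.3, we can steer $X_k$ to the copy of $Y_k$ for each $k\le j$, using weight $O(1)$. Then $\mathcal E_k=0$ for $k\le j$, and (9) holds. Step 1 completes this case.

*Step 3: an auxiliary path for $2<p<4$.* Let $\nu=\lceil\eta^{p/2-2}\rceil$, so that $\nu\to\infty$ and $\eta\nu\to0$. Put $\beta_k=(k/\nu)^{2/3}$. We first construct a path with a small deficit of variance:
$$\mathbb EX_k=\mathbb EY_k,\qquad \mathbb EX_k^{\otimes2}=\mathbb EY_k^{\otimes2}-\beta_k\Sigma_0,\qquad 1\le k\le\nu .\tag{11}$$

For $k=1$, place $G_1\sim\mathcal N(0,\Sigma_0)$ in $\mathcal F_0$ and steer to $X_1=\sqrt{1-\beta_1}\,G_1$. This uses weight $O(1)$.

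Let $\omega=(\nu^{-1/2}+\eta\nu)^{1/2}$, which tends to zero. Suppose that (11) holds at some $k<\nu$ and that $\sum_{1\le i<k}\|v_i\|_8\le\omega$. Lemma A.2 gives $\|X_k\|_8\le C\sqrt k$ and $\|X_k-G_k\|_2\le C\omega$.

Condition (11) says that $D_k(\varphi)=\frac12\beta_k\operatorname{Tr}(\Sigma_0\nabla^2\varphi)$ on $\mathcal P_2$. By Lemma 3.1, it holds at $k+1$ if we achieve (8) for a functional of the form
$$\mathfrak d(h)=\frac{\beta_k-\beta_{k+1}}{2\sqrt k}\operatorname{Tr}(\Sigma_0\nabla^2h)+O(\eta|h|_*),\qquad h\in\mathcal P_2 .$$
Lemma 3.2, used with degree two, does this with $\|v_k\|_q\le C_q(\nu^{-2/3}k^{-5/6}+\eta)$. The sum of these bounds over $k<\nu$ is $O(\omega^2)$, which closes the induction.

Each $v_i$ used so far is affine in $G_i$. By Lemmas A.1 and A.2(b), $X_k$ is therefore within $O(\eta k)$ in $L^2$ of a Gaussian vector with covariance $O(k)$. The mean of that vector is $\mathbb EY_k+O(\eta k)=O(\eta k)$. Hence
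$$\mathbb EX_k^{\otimes3}=O(\eta k^2),\qquad k\le\nu .\tag{12}$$

At step $\nu$ we match all moments up to degree $m$. We have $\|X_\nu\|_q\le C_q\sqrt\nu$ and $\|X^0_{\nu+1}-G_{\nu+1}\|_2\le C$. With Lemma A.2(c), this gives
$$\sqrt\nu\,\big(\mathbb Eh_\nu(Y_{\nu+1})-\mathbb Eh_\nu(X^0_{\nu+1})\big)=O(|h|_*),\qquad h\in\mathcal P_m .\tag{13}$$
Lemma 3.2 removes this discrepancy with weight $O(1)$, and then (9) holds at $j=\nu+1$. We continue by Step 1. The auxiliary path has total weight at most
$$\gamma\log(K/\nu)+C=\gamma(p/2-1)\log(1/\eta)+O(1).$$

*Step 4: supplying the early skewness.* Place three further independent objects in $\mathcal F_0$:

- an event $E$ of probability $\nu^{-2}$;
- a copy $\xi$ of $\xi_{\mathcal B}(\Theta_0)$;
- a copy $(X'_k,G'_k)_{1\le k\le\nu+1}$ of the auxiliary path and its Gaussian companion.

Put $r_k=(k\nu^2)^{1/3}$ for $k\le\nu$, and $r_{\nu+1}=0$. Outside $E$, run the auxiliary path. On $E$, steer to $X'_k+r_k\xi$ for each $k\le\nu+1$. After that, continue from $(X'_{\nu+1},G'_{\nu+1})$ with the polynomials chosen in Step 1.

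From step $\nu+1$ on, the new path and its correction have the same law as before, so (10) still holds. The increments of $X'$ are bounded in $L^2$. By Lemma A.3, applied conditionally on $E$, the extra weight is at most
$$\mathbb P(E)^{1/2}\sum_{k\le\nu}C\big(1+|r_{k+1}-r_k|\big)\le C .$$

For $k\le\nu$, the new rescaled path has the law of $X'_k+\mathbf 1_Er_k\xi$. The second summand is independent of the first and is centered. Its second moment is $\beta_k\Sigma_0$, its third moment is $kS$, and its fourth moment is $O(\nu^2)$.

By (11), the first two moments now equal those of $Y_k$. By (12) and Lemma A.2(c), the third moments differ by $O(\eta k^2)$. Since $\eta r_k\le1$, expanding $g$ to degree three around $\theta_k$ gives
$$|\mathcal E_k(g)|\le C\eta^3\cdot\eta\nu^2+C\eta^4\nu^2=O(\eta^p),\qquad k\le\nu .\qquad∎$$

The two regimes of the bound correspond to two ways of producing skewness.

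- *Feedback on typical paths.* Fluctuations at step $k$ have size $\sqrt k$. A quadratic feedback supplies the missing third moment at cost $\gamma/k$. Matching any fixed number of further moments adds only a bounded total cost.
- *One rare excursion.* The first $\nu$ steps can be covered at bounded cost, at the price of an error $\eta^4\nu^2$ in the fourth moment. At order four $\nu$ must stay bounded, and this saving disappears.

### 3.3 Momentum removes the logarithm

For fixed $\mu>0$, consider SGDM in the scaling of [10, 14]:
$$M^{\rm d}_{k+1}=(1-\mu\eta)M^{\rm d}_k-\eta\nabla L_{\mathcal B_k}(\Theta_k),\qquad\Theta_{k+1}=\Theta_k+\eta M^{\rm d}_{k+1},\qquad M^{\rm d}_0=0 .$$
We add a correction to the position equation of the system used in [10]:
$$\begin{aligned}
dM_t&=-\Big[\big(\mu I+\tfrac\eta2(\mu^2I-\nabla^2L(Z_t))\big)M_t+(1+\tfrac{\eta\mu}2)\nabla L(Z_t)\Big]dt+\sqrt\eta\,\sigma(Z_t)\,dW_t,\\
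\dot Z_t&=(1-\tfrac{\eta\mu}2)M_t-\tfrac\eta2\nabla L(Z_t)+\eta u_t,\qquad M_0=0,\quad Z_0=\Theta_0 .
\end{aligned}\tag{14}$$
Solving for $M$ and applying the chain rule gives the memory-kernel representation of [10], in its form before expansion in $\eta$. It acquires the same added kernel term and remainder as (1). Weight and order are defined as before.

**Theorem 3.3 (Bounded weight for SGDM).** Suppose that $\Sigma_0$ is positive definite. For every $p>2$ there is a family of corrections in (14) of order $p$ such that $\sup_t\|u_t\|_q\le C_{p,q}$ for every $q<\infty$. In particular, $\Lambda=O(1)$.

*Proof.* Let $m=\lceil2p\rceil$. In this proof, $(\theta_k,\bar M_k)$ denotes the full-batch momentum iteration, and we use the scaling $Y_k=(\Theta_k-\theta_k)/\eta^2$. A dot on a sequence denotes its backward difference. We replace (4) by
$$\dot G_{k+1}=(1-\mu\eta)\dot G_k-\eta^2\nabla^2L(\theta_k)G_k+\sigma_k\zeta_{k-1},\qquad G_0=\dot G_0=0,\tag{15}$$
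where $\zeta_{-1}$ is a standard Gaussian vector in $\mathcal F_0$. The shift of index makes $G_{k+1}$ known at time $k\eta$. Let $\hat Y$ solve (15) with $\xi_{\mathcal B_k}(\theta_k)$ in place of $\sigma_k\zeta_{k-1}$.

*Step 1: the normalized moments vary slowly.* The pair $(\eta Y_k,\dot Y_k)$ obeys a recursion of the form in Lemma A.1, with matrices $I+O(\eta)$ and the same error bounds. The proof of Lemma A.2 gives $\|\dot Y_k\|_q\le C\sqrt k$ and $\|\dot Y_k-\dot{\hat Y}_k\|_2\le C$. Summing, we get $\|Y_k\|_q\le Ck^{3/2}$ and $\|Y_k-\hat Y_k\|_2\le Ck$.

Put $y_k=k^{-3/2}Y_k$ and $g_k=k^{-3/2}G_k$. The pair $(y_k,\,k(y_{k+1}-y_k))$ is bounded in every $L^q$. It lies within $O(k^{-1/2})$ in $L^2$ of the corresponding pair built from $\hat Y$.

The latter pair is a sum of $k+1$ independent centered vectors of size $O(k^{-1/2})$. It has the same covariance as the Gaussian pair $(g_k,\,k(g_{k+1}-g_k))$, and its higher cumulants are $O(k^{-1/2})$. So each moment of the pair built from $y$ differs by $O(k^{-1/2})$ from that of the Gaussian pair.

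Apply this to the polynomials $h(y)$ and $k\,(h(y+z/k)-h(y))$, whose coefficients are bounded. The functionals $\mathfrak d_k(h)=\sqrt k\,(\mathbb Eh(y_k)-\mathbb Eh(g_k))$ on $\mathcal P_m$ then satisfy
$$|\mathfrak d_k|_*\le C,\qquad|\mathfrak d_{k+1}-\mathfrak d_k|_*\le C/k .$$
Since $\|g_{k+1}-g_k\|_q\le C/k$, the matrix $\operatorname{Cov}g_k$ also has increments $O(1/k)$.

*Step 2: matching the moments.* For $\eta k\le t_0$, the covariance of $(g_k,k^{-1/2}\dot G_k)$ equals
$$\begin{pmatrix}1/3&1/2\\1/2&1\end{pmatrix}\otimes\Sigma_0+O(t_0+1/k).$$
It is uniformly positive definite for a small fixed $t_0$ and large $k$. The propagators of $(\eta G_k,\dot G_k)$ have bounded inverses, and later noise only adds covariance. Hence, for all large $k\le K$, the matrix $\operatorname{Cov}g_k$ stays in a compact set of positive definite matrices.

For $g\sim\mathcal N(0,V)$, define
$$F(P,\epsilon,V)(h)=\epsilon^{-1}\,\mathbb E\big[h(g+\epsilon\nabla P(g))-h(g)\big],\qquad P,h\in\mathcal P_m .$$
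This is a polynomial in $(P,\epsilon,V)$. At $\epsilon=0$ it is linear in $P$, and it is uniformly invertible for $V$ in our compact set.

The contraction principle with parameters therefore gives a fixed $j$ such that, for $k\ge j$, the equation
$$F(P_k,k^{-1/2},\operatorname{Cov}g_k)=\mathfrak d_k$$
has a bounded solution that depends in a Lipschitz way on the data. In particular, $|P_{k+1}-P_k|_*\le C/k$.

Set $X_k=G_k+k\nabla P_k(g_k)$ for $k\ge j$. For $k<j$, let $X_k$ be an $\mathcal F_0$-measurable copy of $Y_k$. Then $X_k$ and $Y_k$ have the same moments up to degree $m$, and
$$\|\dot X_{k+1}-\dot G_{k+1}\|_q\le C .$$
Let $Z$ interpolate linearly the points $Z_{k\eta}=\theta_k+\eta^2X_k$. This path is adapted. Since $\|\eta^2X_k\|_q\le C\sqrt\eta$, the argument for (10) gives order $p$.

*Step 3: the correction is bounded.* Define $M$ by the first line of (14) along $Z$, and define $u$ by the second line. The estimates below hold in every $L^q$.

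On step $k$ we have
$$\dot Z_t=\bar M_{k+1}+\eta\dot G_{k+1}+O(\eta),\qquad Z_t-\theta_k=\eta^2G_k+O(\eta)=O(\sqrt\eta).$$
Consequently,
$$\nabla L(Z_t)=\nabla L(\theta_k)+\eta^2\nabla^2L(\theta_k)G_k+O(\eta),\qquad\sqrt\eta\int_0^t\sigma(Z_s)\,dW_s=\eta\sum_{i\le k}\sigma_i\zeta_{i-1}+O(\eta).$$
Summing (15) and the recursion for $\bar M$ now yields
$$\dot Z_t=-\int_0^t\big(\mu\dot Z_s+\nabla L(Z_s)\big)\,ds+\sqrt\eta\int_0^t\sigma(Z_s)\,dW_s+O(\eta).$$
The Hessian of $L$ is bounded. So $M_t=O(1)$, and $M$ satisfies the same relation with $M$ in place of $\dot Z$. Gronwall's inequality gives $\dot Z_t-M_t=O(\eta)$, and hence $u_t=O(1)$. ∎

Momentum helps because it makes the parameter path differentiable. A polynomial adjustment of that path still has finite variation, so a kernel term can carry it.

## 4 Implications of the Bounds

### 4.1 The best order for a given weight

Suppose that $S\ne0$. By Theorem 3.1, bounded weight forces $\varepsilon\ge c\eta^2$. The remainder in [10, Theorem 3.2] is therefore sharp, and no kernel of the size of the curvature kernel can make it $o(\eta^2)$.

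If $\Sigma_0$ is also positive definite, the three theorems give the following picture.

| Optimizer | Weight | Best order |
|---|---|---|
| SGD | $O(1)$ | $2$ |
| SGD | $\lambda\log(1/\eta)+O(1)$, with $0<\lambda<\gamma$ | $2+2\lambda/\gamma$ |
| SGD | $\gamma\log(1/\eta)+O(1)$ | every order |
| SGDM | $O(1)$ | every order |

The logarithm is the price of using one path for all iterations. If only the iteration $K$ matters, take $u=0$ until the last step and apply (13) and Lemma 3.2 there. This gives any order at that single time with bounded weight.

### 4.2 Batch size effects

Let $N\ge3$ and $1\le B<N$, and use the subscript $1$ for batches of size one. The moments of a sample mean drawn without replacement are
$$\Sigma_0=\frac{N-B}{B(N-1)}\,\Sigma_{0,1},\qquad S=\frac{(N-B)(N-2B)}{B^2(N-1)(N-2)}\,S_1 .$$
Therefore
$$\gamma=\frac{|N-2B|}{B(N-2)}\,\gamma_1 .$$
For small batches the cost decays like $1/B$. It vanishes at $B=N/2$, where nonsingular noise allows every order with bounded weight.

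### 4.3 Two examples

Let $\Theta\in\mathbb R$, $f(x,\Theta)=\sum_{r=1}^4x^{(r)}\Theta^r$ and $\ell=\frac12(f-y^*)^2$. Train with $B=1$ and $\Theta_0=0$ on three copies of the input $(1,0,0,0)$, with labels $0,0,3$. Then $\Sigma_0=S=2$ and $\gamma=1/\sqrt{18}$. The four coordinate test inputs produce the monomials of Theorem 3.1. For these four predictions, the least weight of a third-order formula is $\log(1/\eta)/\sqrt{72}+O(1)$.

For an over-parameterized example, suppose that the $N$ per-sample gradients at $\Theta_0$ are orthogonal and have length $a$. Take $B=1$. The nonzero eigenvalues of $\Sigma_0$ equal $a^2/N$, and $\|S\|_F^2=a^6(N-1)(N-2)/N^3$. Hence
$$\gamma=a\sqrt{\frac{(N-1)(N-2)}{18N}},$$
so the coefficient of the lower bound grows like $\sqrt N$.

## 5 Conclusion

Under skewed mini-batch noise, the second-order formula for SGD has the best order available to kernels of its size. Logarithmically heavier kernels do better. For nonsingular noise, we determined their least weight at each order up to an additive constant, and we showed that momentum removes the logarithm.

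The constructions are existence results: they use the moments of the algorithm and do not provide a cheaper way to simulate it. They also require $\Sigma_0$ to be positive definite, and hence $N>d$. The lower bound has no such restriction, but we do not know whether its constant is sharp for singular noise.

## Appendix: Lemmas

**Lemma A.1 (One step).** Let $q\ge2$. Then
$$X^0_{k+1}=A_kX_k+\sigma_k\zeta_k+J_k+R_k,\qquad\mathbb E[J_k\mid\mathcal F_{k\eta}]=0,$$
with
$$\|J_k\|_q+\|R_k\|_q\le C\eta(1+\|X_k\|_q),\qquad\|R_k\|_2\le C\eta(1+\eta\|X_k\|_4^2).$$
The same statement holds for $Y_{k+1}$ and $Y_k$, in the filtration of the batches, with $\xi_k=\xi_{\mathcal B_k}(\theta_k)$ in place of $\sigma_k\zeta_k$. Moreover, with integrals taken over step $k$,
$$\Big\|\Delta_k-\int u_t\,dt\Big\|_q\le C\eta\int\|u_t\|_q\,dt .$$

*Proof.* Let $Z^0$ be the uncorrected path on step $k$. The Burkholder and Gronwall inequalities give $\|Z^0_t-Z_{k\eta}\|_q\le C\eta(1+\eta\|X_k\|_q)$. Take
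$$J_k=\frac1{\sqrt\eta}\int\big(\sigma(Z^0_t)-\sigma_k\big)dW_t,\qquad R_k=\frac1\eta\int\big(b_\eta(Z^0_t)+\nabla L(\theta_k)+\eta\nabla^2L(\theta_k)X_k\big)dt .$$
The $L^q$ bounds follow from the Lipschitz assumptions. The $L^2$ bound follows from
$$|\nabla L(\theta_k+z)-\nabla L(\theta_k)-\nabla^2L(\theta_k)z|\le C|z|^2 .$$
This holds for $|z|\le1$ because $L\in C^3$, and for $|z|>1$ because $\nabla L$ is Lipschitz.

For SGD, take $J_k=\xi_{\mathcal B_k}(\Theta_k)-\xi_k$ and $R_k=\nabla L(\theta_k)+\eta\nabla^2L(\theta_k)Y_k-\nabla L(\Theta_k)$.

Finally, Gronwall's inequality bounds $(Z_t-Z_t^0)/\eta$ in $L^q$ by $C\int\|u_t\|_q\,dt$. The drift and diffusion differences in its equation each contribute at most $C\eta$ times this bound. ∎

Write $\Phi_{k,i}=A_{k-1}\cdots A_i$, with $\Phi_{k,k}=I$. These matrices and their inverses are uniformly bounded, and $\Phi_{k,i}=I+O(\eta k)$.

**Lemma A.2 (Gaussian comparison).** Let $0\le j\le k\le K$ with $k\ge1$, and let $q\ge2$.

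(a) We have
$$\max_{j\le i\le k}\|X_i\|_q\le C\Big(\|X_j\|_q+\sqrt k+\sum_{j\le i<k}\|\Delta_i\|_q\Big).$$

(b) If $\|X_i\|_4\le a\sqrt k$ for $j\le i<k$, then
$$\Big\|X_k-G_k-\Phi_{k,j}(X_j-G_j)-\sum_{j\le i<k}\Phi_{k,i+1}\Delta_i\Big\|_2\le C\eta k .$$

(c) We have $\|Y_k\|_q\le C\sqrt k$, $\mathbb EY_k=O(\eta k)$ and $\mathbb EY_k^{\otimes3}=kS+O(\eta k^2)$. For every polynomial $h$,
$$\mathbb Eh_k(Y_k)-\mathbb Eh_k(G_k)=O(k^{-1/2}).$$

(d) We have $V_k/k=\Sigma_0+O(\eta k)$. If $\Sigma_0$ is positive definite, then $V_k\succeq ckI$ for some $c>0$.

*Proof.* By Lemma A.1,
$$X_k=\Phi_{k,j}X_j+\sum_{j\le i<k}\Phi_{k,i+1}\big(\sigma_i\zeta_i+J_i+R_i+\Delta_i\big).$$
The noise sum is $O(\sqrt k)$ in $L^q$, so the discrete Gronwall inequality gives (a).

Under the hypothesis of (b), $\|R_i\|_2\le C\eta$ and $\|J_i\|_2\le C\eta\sqrt k$. The terms containing the $J_i$ are orthogonal in $L^2$. Both error sums are therefore $O(\eta k)$, which proves (b).

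The same arguments give $\|Y_k\|_q\le C\sqrt k$ and $\|Y_k-\hat Y_k\|_2\le C\eta k$, where $\hat Y_k=\sum_{i<k}\Phi_{k,i+1}\xi_i$. This is a sum of independent, bounded, centered vectors. Its covariance is $V_k$, its third moment is $kS+O(\eta k^2)$, and each of its cumulants is $O(k)$. The cumulants of $\hat Y_k/\sqrt k$ of order at least three are thus $O(k^{-1/2})$. The moment–cumulant formula and Cauchy–Schwarz give (c).

The first part of (d) follows from $V_k=\sum_{i<k}\Phi_{k,i+1}\Sigma(\theta_i)\Phi_{k,i+1}^\top$. It implies the second part for $k\le k_1=\lfloor t_0/\eta\rfloor$, where $t_0>0$ is small and fixed. For $k>k_1$, use $V_k\succeq\Phi_{k,k_1}V_{k_1}\Phi_{k,k_1}^\top$. ∎

**Lemma A.3 (Steering).** Let $U$ be $\mathcal F_{k\eta}$-measurable, with all moments finite. There is a correction on step $k$ such that $X_{k+1}=U$ almost surely and, for every $q\ge2$,
$$\int\|u_t\|_q\,dt\le C_q\big(1+\|U-X_k\|_q+\eta\|X_k\|_q\big).$$

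*Proof.* We use the drift of a Brownian bridge. Parameterize the step by $t=(k+s)\eta$, and let $\tilde W_s=(W_t-W_{k\eta})/\sqrt\eta$. Put $z_0=Z_{k\eta}$ and $z_1=\theta_{k+1}+\eta U$. For $s<1$, solve
$$z(s)=(1-s)z_0+sz_1+\eta(1-s)I_s,\qquad I_s=\int_0^s\frac{\sigma(z(r))}{1-r}\,d\tilde W_r .$$
This is a Lipschitz SDE for $I$ on each compact subinterval of $[0,1)$.

Since $(1-s)/(1-r)\le1$ for $r\le s$, the Burkholder and Gronwall inequalities give
$$\sup_s\|z(s)\|_q\le C\kappa,\qquad\|I_s\|_q\le C\kappa(1-s)^{-1/2},\qquad\kappa:=1+\|z_0\|_q+\|z_1\|_q .$$
We have $dz=(z_1-z_0-\eta I_s)\,ds+\eta\,\sigma(z)\,d\tilde W_s$, and the drift is integrable up to $s=1$. So $z$ extends continuously to $s=1$. The bound on $I_s$ shows that $z(1)=z_1$.

The required correction is given by
$$\eta u_t=(z_1-z_0)/\eta-I_s-b_\eta(z(s)).$$
Since $(z_1-z_0)/\eta=U-X_k-\nabla L(\theta_k)$, integrating its norm proves the bound. ∎
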